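# Lower Bounds for Secretary Matching With No Rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

In secretary matching with no rejections, $n$ vertices arrive in a uniformly random order and every one of them must be matched. The known lower bounds on the competitive ratio, $e$ for bipartite graphs and $2.4$ for general graphs, come from the model that allows rejections. We show that forbidding rejections makes both problems strictly harder. As $n\to\infty$, no randomized algorithm is $3.255$-competitive for bipartite matching with unit capacities, and none is $2.732$-competitive for general matching or roommate matching. Our hard instances are sparse: only $o(n)$ vertices have an edge of positive weight. For sparse instances we give nearly matching algorithms, with ratio $3.291$ for bipartite matching and $2.766$ for general matching. With $\alpha n$ offline vertices in place of $n$, we prove a lower bound of $e+\Omega(1/\alpha^2)$, and this order is tight on sparse instances. Finally, we show that the general matching algorithm of Goyal (2022), stated there to be $3.34$-competitive, has ratio at least $3.4$.

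## 1 Introduction

Algorithms for secretary matching usually begin by turning arrivals away while they learn the scale of the weights. A dormitory or a mentoring program cannot do this, because everyone who comes must be placed. Huzhang et al. (2017) and Goyal (2022) studied secretary matching under this *no-rejection* condition and gave constant-competitive algorithms. Their constants are well above the optimal ones for the model with rejections. Goyal (2022) asked for lower bounds, since it was not known whether the condition costs anything at all.

A small example suggests that it does. Take $n$ offline and $n$ online vertices. One hidden offline vertex is wanted by two online vertices, with very different weights, and all other weights are zero. The first of the two arrives after about $n/3$ steps on average. Until then the algorithm must hand out offline vertices blindly, so the hidden vertex survives with probability about $2/3$. The algorithm must then guess which of the two weights is larger. If it can do no better than a coin flip, its ratio is at least $3$.

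A hidden vertex with many neighbors is discovered early, but it poses a harder selection problem. The adversary does better by concealing the number of neighbors. This leads to a stopping game with a single item. We show that the game determines the optimal ratio exactly on all bipartite instances in which $o(n)$ offline vertices have positive edges.

### 1.1 Related Work

With rejections, Korula and Pál (2009) gave a constant ratio for bipartite graphs, and Kesselheim et al. (2013) obtained the optimal ratio $e$. Ezra et al. (2020) showed that $12/5$ is optimal for general graphs. Bullinger, Romen, and Schlenga (2025) showed that this rises to $3$ when $n$ is unknown. Here $n$ is always known.

Without rejections, Goyal (2022) states ratios of $5.46$ and $4.62$ for bipartite matching with capacities one and two, $3.34$ for general matching, and $7.96$ for roommate matching. To our knowledge, no lower bounds beyond $e$ and $12/5$ have been published for these problems.

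Our stopping game adds a deadline to the model of Bruss (1984), in which an unknown number of candidates arrive at uniform times. It differs from the random freeze of Samuel-Cahn (1995) because the first arrival cancels our deadline. The geometric and negative binomial priors that we use are familiar in this model (Bruss 1987; Gnedin 2022). Lemma 1 adapts the linear programming view of Buchbinder, Jain, and Singh (2014).

We use Ramsey's theorem to remove the information carried by numerical weights. This follows Moran, Snir, and Manber (1985), Correa et al. (2019), and Ezra et al. (2020); see also Gravin, Sun, and Tang (2023). Our algorithms take the use of locally optimal matchings from Kesselheim et al. (2013), and the exact tracking of availability from Ezra et al. (2020).

### 1.2 Our Contributions

1. For bipartite matching with unit capacities, every algorithm has ratio at least
$$\frac{16e}{5(7-e-\ln 5)}>3.255 .$$
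On sparse instances the optimal ratio is the reciprocal of the value of our stopping game, and it is below $3.291$ (Theorems 1 and 2).
2. No constant-factor surplus of offline vertices restores the ratio $e$. With $\alpha n$ offline vertices the ratio is at least $e+\Omega(\alpha^{-2})$. On sparse instances it is $e+\Theta(\alpha^{-2})$ (Theorem 3).
3. For general matching and roommate matching, every algorithm has ratio at least
$$\Big(\frac18+\frac{\ln 2}{4}+\frac1{2e^2}\Big)^{-1}>2.732 .$$
For sparse instances of general matching we give a $2.766$-competitive algorithm (Theorems 4, 5 and 7).
4. The algorithm Alg3 of Goyal (2022) has ratio at least $17/5$, so the bound of $3.34$ stated for it does not hold (Theorem 6).

All ratios are asymptotic in $n$. The lower bounds in items 1–3 hold for randomized algorithms that see numerical weights and have unlimited running time. Our algorithmic guarantees apply only to sparse instances.

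## 2 Model and Preliminaries

In each problem, $n$ named vertices arrive in a uniformly random order, and all weights are non-negative. An algorithm is *$c$-competitive* on a class of instances if its output $M$ satisfies $\mathbb E[w(M)]\ge(1/c-o(1))\,\mathrm{OPT}$ as $n\to\infty$, uniformly over the class. Two vertices are *neighbors* if the edge between them has positive weight. Throughout, $h=h(n)$ is any integer function with $h\to\infty$ and $h=o(n)$, known to the algorithm.

### 2.1 No-Rejection Bipartite Matching

Fix $\alpha\ge1$. In BipartiteMatching$(\alpha)$ the graph is complete bipartite, with $m=\lfloor\alpha n\rfloor$ offline vertices of capacity one. Each online vertex reveals its weights on arrival and must be matched at once to a free offline vertex. The case $\alpha=1$ is BipartiteMatching1 of Goyal (2022). An instance is *sparse* if at most $h$ offline vertices have a neighbor.

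### 2.2 No-Rejection General and Roommate Matching

In GeneralMatching, the graph is complete and $n$ is even. Each vertex reveals its weights to the earlier vertices. It is then either matched to a waiting vertex or made to wait. Two waiting vertices cannot be matched, and the final matching must be perfect. An instance is *sparse* if at most $h$ vertices have a neighbor.

In RoommateMatching there are $n/2$ rooms with two beds each, and each person is given a bed on arrival. The objective adds up each person's valuation of her room and the mutual utility of each pair of roommates.

### 2.3 Facts About the Secretary Problem

Let $H_j=\sum_{i\le j}1/i$, with $H_0=0$. A candidate is a *record* if it is better than all earlier ones. With $K$ candidates, the rule that skips $r$ of them and takes the next record selects the best with probability $g(r)$. Here $g(0)=1/K$, and $g(r)=\frac rK(H_{K-1}-H_{r-1})$ for $r\ge1$. Thus
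$$g(r+1)-g(r)=\frac{H_{K-1}-H_r-1}{K}\qquad(0\le r<K).\tag{1}$$
A rule that sees only relative ranks and skips the first $r$ candidates succeeds with probability at most $G(r)=\max_{r'\ge r}g(r')$ (Dynkin 1963; Gilbert and Mosteller 1966).

Now let the candidates arrive at independent uniform times in $[0,1]$. The *$\tau$-rule* takes the first record after time $\tau$. With $y=1-\tau$, it succeeds with probability (Bruss 1984)
$$\frac{y^K}{K}+\tau\sum_{i=1}^{K-1}\frac{y^i}{i}.\tag{2}$$

## 3 Online Bipartite Matching

### 3.1 The Deadline Game

An unknown number $K\ge1$ of ranked candidates arrive at independent uniform times in $[0,1]$. Write these times as $t_1<\dots<t_K$. An independent *deadline* $\xi$ is uniform in $[0,\alpha]$. A *rule* sees the times and relative ranks, may randomize, and may stop once, at a record. It *wins* if it stops at the best candidate and $t_1<\xi$. Let $P_K$ be its winning probability, and define
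$$\gamma(\alpha)=\inf_{N}\ \sup_{\text{rules}}\ \min_{1\le K\le N}P_K .$$

Condition on the $j$-th candidate arriving at time $t$ and being a record. The earlier candidates then have independent uniform times in $[0,t]$ and a uniform relative order, whatever $K$ is. Under this conditioning, define:

- $x_j(t)$, the probability that $t_1<\xi$ and the rule stops at candidate $j$;
- $z_j(t)$, the probability that $t_1<\xi$ and the rule stops at none of the first $j$ candidates.

The conditional mean of $t_1$ is $t/j$, so
$$0\le z_j(t)\le 1-\frac{t}{\alpha j}.\tag{3}$$

**Lemma 1.** *For every rule, with $r\sim\mathrm{Bin}(K-1,t)$,*
$$P_K=\int_0^1\mathbb E[x_{r+1}(t)]\,dt,\tag{4}$$
$$P_K=\frac1K\Big(1-\frac1{\alpha(K+1)}\Big)+\int_0^1\mathbb E\big[z_{r+1}(t)\,(H_{K-1}-H_r-1)\big]\,dt.\tag{5}$$
*Both identities also hold with no deadline, that is, with $1/\alpha=0$.*

*Proof.* For (4), condition on the time $t$ of the best candidate and on the number $r$ of earlier candidates.

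For (5), let $X_j=\mathbb E[x_j(t_j)]$ and $Z_j=\mathbb E[z_j(t_j)]$. The density of $t_j$ is $K\cdot\mathbb P(\mathrm{Bin}(K-1,t)=j-1)$, so (4) reads $KP_K=\sum_jX_j$. Candidate $j$ is a record with probability $1/j$, independently of the times and of the earlier relative ranks. Hence
$$X_j+Z_j+\sum_{i<j}\frac{X_i}{i}=\mathbb P(t_1<\xi)=1-\frac1{\alpha(K+1)} .$$
Multiply this by $\lambda_j=1+H_{j-1}-H_{K-1}$ and sum over $j$. Downward induction gives $\sum_{j>i}\lambda_j=i(H_{K-1}-H_{i-1})$ for $i\ge1$. So each $X_i$ gets coefficient $1$, and $\sum_j\lambda_j=1$. We obtain $KP_K=\mathbb P(t_1<\xi)-\sum_j\lambda_jZ_j$, which is (5). ∎

**Lemma 2.** *Suppose an algorithm for BipartiteMatching$(\alpha)$ is $c$-competitive on the instances in which only one offline vertex has neighbors. Then $1/c\le\gamma(\alpha)$.*

*Proof.* Fix $N$ and $\delta\in(0,1)$. Take $n\ge N$ large enough that the algorithm earns at least $(1/c-\delta)\mathrm{OPT}$ on these instances.

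For a set $X$ of $K\le N$ positive integers, build a random instance as follows. Choose a uniform offline vertex $u^*$. Assign the weights $\delta^{-x}$, $x\in X$, to its edges to $K$ uniformly chosen online vertices. All other weights are zero.

A *pattern* of length $j$ lists the steps $s_1<\dots<s_j$ of the first $j$ neighbors of $u^*$ and the relative order of their weights. Suppose these neighbors have pattern $\pi$ and set of exponents $Y$. Let $f(\pi,Y)$ be the conditional probability that $u^*$ is matched in step $s_j$. This probability is over $u^*$, the names of the arrivals, and the algorithm's coins. Since the algorithm is online, it does not depend on $K$ or on the later weights.

Color each $j$-set $Y$ by the vector $(\lfloor f(\pi,Y)/\delta\rfloor)_\pi$. There are finitely many colors. Applying Ramsey's theorem $N$ times gives an infinite set of integers in which, for each $j\le N$, all $j$-subsets have the same color. Take $X$ inside this set. Then $f(\pi)=\delta\lfloor f(\pi,Y)/\delta\rfloor$ does not depend on $Y$.

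Let $\pi_1,\dots,\pi_K$ be the prefixes of a full pattern. Before step $s_1$ the algorithm sees only zeros, so the $s_1-1$ offline vertices it has used are independent of $u^*$. Also, $u^*$ is matched at most once. Therefore
$$\sum_{j\le K}f(\pi_j)\le\sigma:=1-\frac{s_1-1}{m}.$$
Let $j^*$ be the index of the heaviest neighbor. Every other edge weighs at most $\delta\,\mathrm{OPT}$, and rounding loses at most $\delta$. So $\mathbb E[f(\pi_{j^*})]\ge 1/c-3\delta$ for a uniform full pattern.

We now define a rule for the game. It sets $s_j=\lceil nt_j\rceil$, and it gives up if two of these coincide. It draws $U$ uniformly from $[0,1]$ and stops at a record $j$ if
$$\sum_{i<j}f(\pi_i)\le\sigma U<\sum_{i\le j}f(\pi_i).$$
With probability at least $1-N^2/n$ no two steps coincide, and the pattern is then uniform. In that case, given the times and ranks, the rule wins with probability $(1-t_1/\alpha)f(\pi_{j^*})/\sigma$. This is at least $f(\pi_{j^*})-1/n$, because $1-t_1/\alpha\ge\sigma-1/n$.

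Thus $P_K\ge1/c-3\delta-(N^2+1)/n$ for all $K\le N$. Let $n\to\infty$ and $\delta\to0$. ∎

### 3.2 An Optimal Algorithm for Sparse Instances

We prove a converse to Lemma 2 by running a separate copy of a rule at each offline vertex. Different offline vertices are available with different probabilities, so we discount each edge by the probability that it can be taken.

Fix a rule. For a set $S$ of online vertices, let $d_S(u)$ be the number of neighbors of $u$ in $S$. Let $M(S,t)$ be a matching of positive edges between $S$ and the offline vertices that maximizes the *discounted weight*
$$\sum_{(u,v)}w(u,v)\,x_{d_S(u)}(t).$$
Ties are broken by names. If $d_S(u)\ge1$, the *designated neighbor* of $u$ is its partner in $M(S,t)$. If $u$ has no partner, it is the neighbor in $S$ with the smallest name. Set $\varepsilon=((h+\sqrt n)/n)^{1/3}$.

**Algorithm SparseBip**

1. Draw $n$ uniform times and assign them to the arrivals in increasing order. The online vertices then have independent uniform times.
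2. Independently for each offline $u$, draw $\xi_u$ uniformly from $[0,\alpha]$, and *reserve* $u$ with probability $\varepsilon$. The vertex $u$ *expires* at time $\xi_u$ if no neighbor has arrived by then. Reserved and expired vertices are *spare*.
3. When $v$ arrives at time $t$, let $S$ be the set of arrivals so far, including $v$.
   - For each neighbor $u$ of $v$, present a candidate to the copy of the rule at $u$. Its relative rank is $1$ if $v$ is the designated neighbor of $u$, and is uniform in $\{2,\dots,d_S(u)\}$ otherwise.
   - Call $(u,v)$ *selected* if it lies in $M(S,t)$, the copy at $u$ stops now, and $u$ has not expired.
   - If $(u,v)$ is selected and $u$ is free and not reserved, match $v$ to $u$. Otherwise match $v$ to a free spare vertex, or to any free vertex if there is none.

**Lemma 3.** *On sparse instances, SparseBip earns at least $(\min_{K\le n}P_K-o(1))\,\mathrm{OPT}$ in expectation. The $o(1)$ term does not depend on the rule.*

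*Proof.* Condition on $v$ arriving at time $t$ and on the set $S$. Suppose $(u,v)\in M(S,t)$, and let $j=d_S(u)$. We claim that $(u,v)$ is selected with probability $x_j(t)$.

The other members of $S$ have independent uniform times in $[0,t]$. Fix the times of the non-neighbors of $u$ and the unordered set of times of its $j-1$ earlier neighbors. Reveal which neighbor takes each of these times, from the latest to the earliest. When $i$ times remain, the set of vertices present at the latest of them is already determined. So is the designated neighbor of $u$ at that time, and it takes that time with probability $1/i$. Hence the earlier ranks presented at $u$ are uniform, independent of each other, and independent of the times. This is their law in the game, which proves the claim.

Let $S_t$ contain each online vertex independently with probability $t$. Summing the claim over $v$, the expected weight selected by time $1-\varepsilon$ is
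$$\int_0^{1-\varepsilon}\frac1t\,\mathbb E\big[\text{discounted weight of }M(S_t,t)\big]\,dt .$$
Let $M^*$ consist of the positive edges of an optimal matching, and let $K_u$ be the total number of neighbors of $u$. Compare $M(S_t,t)$ with the restriction of $M^*$ to $S_t$. By (4), the integral is at least
$$\sum_{(u,v)\in M^*}w(u,v)\int_0^{1-\varepsilon}\mathbb E\big[x_{1+\mathrm{Bin}(K_u-1,t)}(t)\big]dt\ \ge\sum_{(u,v)\in M^*}w(u,v)\,(P_{K_u}-\varepsilon).$$
The selected edges form a matching, so they weigh at most OPT. Reservation is independent of selection, so it loses at most $\varepsilon\,\mathrm{OPT}$ in expectation.

It remains to check that there are enough spare vertices. At least $\alpha n-h-1$ offline vertices have no neighbor. Each of them is spare at time $t$ independently with probability $\varepsilon+(1-\varepsilon)t/\alpha$. For $t\le1-\varepsilon$, the expected number of these spare vertices is at least $nt+\varepsilon^2n-h-1$. The expected number of arrivals by time $t$ is $nt$.

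We have $\varepsilon^2n/(h+\sqrt n)\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ both counts stay within $\varepsilon^2n/4$ of their means at all times. On this event a free spare vertex exists at every arrival up to time $1-\varepsilon$. Every edge selected by then at an unreserved vertex is therefore matched. The complementary event loses at most $o(1)\,\mathrm{OPT}$. ∎

**Theorem 1.** *The optimal competitive ratio for sparse instances of BipartiteMatching$(\alpha)$ is exactly $1/\gamma(\alpha)$.*

*Proof.* Lemma 2 gives the lower bound. For the upper bound, choose for each $n$ a rule with $\min_{K\le n}P_K\ge\gamma(\alpha)-1/n$, and apply Lemma 3. ∎

### 3.3 Equal Numbers of Offline and Online Vertices

To bound $\gamma(\alpha)$ from above, we make $K$ random. Let $\Lambda$ have the Gamma distribution with shape $\nu\ge1$ and rate $\beta$. Given $\Lambda$, let $R_t$ be a Poisson process of rate $\Lambda$, and set $K=R_1+1$. Given $K$, we have $R_t\sim\mathrm{Bin}(K-1,t)$.

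Let $Y_t=\mathbb E[H_{R_1}-H_{R_t}\mid R_t]$. Every rule satisfies $\mathbb E[P_K]\ge\mathbb P(K\le N)\min_{k\le N}P_k$. So (3) and (5) give
$$\gamma(\alpha)\le\mathbb E\Big[\frac1K\Big(1-\frac1{\alpha(K+1)}\Big)\Big]+\int_0^1\mathbb E\Big[\Big(1-\frac{t}{\alpha(R_t+1)}\Big)(Y_t-1)^+\Big]dt.\tag{6}$$
The process $H_{R_s}$ jumps by $1/(R_s+1)$ at rate $\Lambda$. The mean of $\Lambda$, given the process up to time $s$, is $(R_s+\nu)/(s+\beta)$. Hence
$$Y_t=\int_t^1\mathbb E\Big[\frac{R_s+\nu}{R_s+1}\,\Big|\,R_t\Big]\frac{ds}{s+\beta}.$$
Write $\ell(t)=\ln\frac{1+\beta}{t+\beta}$. Since $R_s\ge R_t$ for $s\ge t$,
$$\ell(t)\le Y_t\le\ell(t)\Big(1+\frac{\nu-1}{R_t+1}\Big).\tag{7}$$

**Lemma 4.** $\gamma(1)\le 5(7-e-\ln5)/(16e)$.

*Proof.* Take $\nu=1$ and $\beta=1/4$, and let $L=\ell(0)=\ln5$. By (7), $Y_t=\ell(t)$. Also $\mathbb P(R_t=j)=\frac{\beta}{t+\beta}\big(\frac t{t+\beta}\big)^j$, which gives
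$$\mathbb E\Big[\frac1{K+1}\Big]=\beta(1+\beta)L-\beta,\qquad\mathbb E\Big[\frac t{R_t+1}\Big]=\beta\,(L-\ell(t)).$$
For $\alpha=1$, the first term of (6) is $\mathbb E[1/(K+1)]$. After the substitution $s=\ell(t)$, the integral in (6) equals
$$(1+\beta)\int_1^L\big(1-\beta(L-s)\big)(s-1)e^{-s}\,ds=\frac{(1+\beta)(1+3\beta-\beta L)}{e}-\beta L-\beta^2(L+1).$$
The two terms add up to $(1+\beta)\big[(1+3\beta-\beta L)/e-\beta\big]$, which is the stated value. ∎

**Lemma 5.** *For $\alpha=1$, the $0.22$-rule has $P_K>0.3039$ for every $K$.*

*Proof.* Let $\tau=0.22$, $y=0.78$, and $d_j=\tau-\int_0^\tau(\tau-s)(1-s)^j\,ds$. We claim that
$$P_K=\frac{y^{K+1}}{K+1}+\sum_{i=1}^{K-1}\frac{y^i}{i}\,d_{K-1-i}.$$
The first term is $\int_\tau^1(1-t)^K dt$. It covers the case in which nobody arrives before $\tau$. Term $i$ covers the case in which the best candidate before $\tau$ has overall rank $i+1$. The top $i$ candidates must then arrive after $\tau$ with the best one first, which has probability $y^i/i$. The factor $d_{K-1-i}$ is the probability that candidate $i+1$ arrives before $\tau$ and that $\xi$ does not precede all of the bottom $K-i$ candidates.

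Rounded down, the first five values are:

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P_K$ | 0.30420 | 0.31090 | 0.30620 | 0.30415 | 0.30392 |

For $K\ge5$, we use $d_0=0.1958$ and $d_{j+1}-d_j\ge y^j\tau^3/6$ to get
$$\frac{P_{K+1}-P_K}{y^K}\ \ge\ \frac{0.0242K^2-0.3642K+0.3916}{K(K+1)(K+2)}+\frac{\tau^3H_{K-1}}{6y}.$$
The quadratic always exceeds $-0.98$, so the first term exceeds $-0.98/210>-0.0047$. The second term exceeds $0.0047$. Thus $P_K$ increases from $K=5$ onward. ∎

**Theorem 2.** *Every algorithm for BipartiteMatching$(1)$ has ratio at least $\frac{16e}{5(7-e-\ln5)}>3.255$, even on sparse instances. SparseBip with the $0.22$-rule is $3.291$-competitive on sparse instances.*

*Proof.* Combine Lemma 2 with Lemma 4, and Lemma 3 with Lemma 5. ∎

### 3.4 A Surplus of Offline Vertices

For large $\alpha$, a hidden vertex is lost with probability of order $1/\alpha$. Most of this loss can be recovered, but not all of it. The next two lemmas are proved in Appendix A.

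**Lemma 6.** *There is an absolute constant $c_0>0$ such that $\gamma(\alpha)\le1/e-c_0/\alpha^2$ for all $\alpha\ge1$.*

**Lemma 7.** *For $\alpha\ge48$, $\gamma(\alpha)\ge(1-256/\alpha^2)/e$.*

**Theorem 3.** *Every algorithm for BipartiteMatching$(\alpha)$ has ratio at least $e+\Omega(\alpha^{-2})$. On sparse instances the optimal ratio is $e+\Theta(\alpha^{-2})$.*

*Proof.* Apply Theorem 1 with Lemmas 6 and 7. For $\alpha<48$, use $\gamma(\alpha)\ge\gamma(1)>0.3$. ∎

## 4 Online General Matching

### 4.1 The Lower Bound

Every waiting vertex needs a partner who has yet to arrive. So after a fraction $t$ of the steps, the share of arrived vertices that are waiting is at most
$$b(t)=\min\{1,(1-t)/t\}.$$
We use a star, whose leaves cannot be recognized until its center arrives.

**Theorem 4.** *If an algorithm is $c$-competitive for GeneralMatching, even on sparse instances only, then $1/c\le\frac18+\frac{\ln2}4+\frac1{2e^2}$. In particular $c>2.732$.*

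*Proof.* Fix $K$ and $\delta$, and let $n$ be large. Choose a center and $K$ leaves at random. Give the edges of this star the weights $\delta^{-x}$, $x\in X$, and give all other edges weight zero.

A pattern now lists the step of the center, the steps of the leaves seen so far, and the relative order of their weights. It contains the center and at least one leaf. Let $f(\pi,Y)$ be the probability that, in the last step of $\pi$, the algorithm matches the center to the best leaf so far.

Round down and apply Ramsey's theorem as in Lemma 2. This gives a set $X$ and numbers $f(\pi)$ whose sum along the prefixes of any full pattern is at most $1$. Moreover $\mathbb E[f(\pi^*)]\ge1/c-3\delta$, where $\pi^*$ is the prefix in which the heaviest edge is revealed.

Suppose the center arrives in step $s$, after $r$ leaves. Let $\phi$ be the value of $f$ at the prefix ending in step $s$, with $\phi=0$ if $r=0$. Before step $s$, the algorithm runs as it does on the all-zero instance. In that run at most $n-s+1$ vertices are waiting just before step $s$. Given $s$ and $r\ge1$, the step of the best of the $r$ leaves is uniform in $\{1,\dots,s-1\}$ and independent of that run. Therefore
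$$\mathbb E[\phi\mid s,r]\le b\Big(\frac{s-1}{n}\Big).$$

Now condition on the pattern up to step $s$. The best leaf so far is the best overall with probability $r/K$. If $\phi<1$, the later values of $f$, divided by $1-\phi$, are the stopping probabilities of a secretary rule that skips $r$ candidates. The steps of the later leaves are independent of their ranks, so they only serve as randomization. Hence the conditional mean of $f(\pi^*)$ is at most $\phi\,r/K+(1-\phi)G(r)$. It follows that
$$\frac1c-3\delta\le\mathbb E\Big[G(r)+b\Big(\frac{s-1}n\Big)\Big(\frac rK-G(r)\Big)^+\Big].$$

Let $n\to\infty$, then $K\to\infty$ and $\delta\to0$. The pair $(s/n,r/K)$ converges in law to $(t,t)$ with $t$ uniform. The quantity $G(r)$ converges to $1/e$ for $t\le1/e$, and to $-t\ln t$ otherwise. We obtain
$$\frac1c\le\int_0^{1/e}\frac{dt}e+\int_{1/e}^{1/2}t\,dt+\int_{1/2}^1\big[1-t+(1-2t)\ln t\big]dt=\frac18+\frac{\ln2}4+\frac1{2e^2}.\qquad∎$$

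### 4.2 A Nearly Optimal Algorithm for Sparse Instances

Let $\tau=0.372$, $k=\lfloor\tau n\rfloor$ and $n'=n-2h$, with $n$ large enough that $k<n'/2$. For $1\le j\le n'$, let $B_j=\min\{1,(n'-j)/j\}$. Let $A_j=1$ for $j\le k$, and for $k<j\le n'$ let
$$A_j=\frac{(j-2)A_{j-1}+1-C_{j-1}}{j},\qquad\text{where }C_j=\max\{A_j,B_j\}.$$

A vertex $u\in S$ is *isolated in $S$* if it has no neighbor in $S$. Put $p(u,S)=B_{|S|}$ in that case, and $p(u,S)=A_{|S|}$ otherwise. Let $M(S)$ be a matching of positive edges within $S$ that maximizes the discounted weight
$$\sum_{(u,v)}w(u,v)\,\big[p(u,S\setminus v)+p(v,S\setminus u)\big].$$
Ties and designated neighbors are handled as in Section 3.2. The algorithm marks each vertex *open* on arrival and may later *close* it.

**Algorithm SparseGen.** In step $j\le n'$, let $v$ be the arriving vertex and $S$ the set of the first $j$ vertices.

1. If $j>k$, do the following in order.
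   - If $v$ has a partner $u$ in $M(S)$, set $q=p(u,S\setminus v)$. Otherwise set $q=0$.
   - If the partner exists and is open, match $v$ to it and close $v$. Otherwise, if $v$ is not isolated in $S$, close $v$ with probability $(C_{j-1}-q)/(1-q)$.
   - Close every vertex whose designated neighbor is $v$.
2. If $j>n'/2$, let $v'$ be the vertex that arrived in step $n'+1-j$. Close each of $v$ and $v'$ that is isolated in $S$. If both are isolated, match them.
3. If $v$ is still unmatched, it waits.

Each of the last $2h$ arrivals is matched to a waiting vertex if there is one, and waits otherwise.

**Lemma 8.** *On a sparse instance, SparseGen outputs a perfect matching. For $j\le n'$, given that the first $j$ vertices form the set $S$, each $u\in S$ is open after step $j$ with probability $p(u,S)$.*

*Proof.* Up to step $n'$, matched vertices are closed, so open vertices are waiting. The vertices matched in line 2 are isolated, so line 1 has not used them. Now pair step $i$ with step $n'+1-i$. Line 2 matches every such pair in which neither vertex has a neighbor, which is all but at most $h$ pairs. So after step $n'$ an even number of vertices, at most $2h$, are waiting. The last $2h$ arrivals complete the matching.

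We prove the second claim by induction on $j$. If $u$ is isolated in $S$, only line 2 can have closed it. It is then open exactly when its step is at most $n'-j$, which has probability $B_j$.

Suppose $u$ is not isolated in $S$. For $j\le k$, nothing has been closed. For $j>k$, consider which member of $S$ arrives last.

- If it is $u$, then by induction $u$ is matched with probability $q$. So it stays open with probability $1-C_{j-1}$.
- If it is the designated neighbor of $u$, then $u$ is closed.
- In the other $j-2$ cases, $u$ was not isolated before step $j$, and this step does not affect it. It is open with probability $A_{j-1}$.

The average of these $j$ probabilities is $A_j$. ∎

**Theorem 5.** *SparseGen is $2.766$-competitive on sparse instances of GeneralMatching.*

*Proof.* Let $k<j\le n'$. By Lemma 8, the expected weight earned in step $j$, given $S$, is $1/j$ times the discounted weight of $M(S)$. Let $M^*$ consist of the positive edges of an optimal matching. Comparing $M(S)$ with the edges of $M^*$ inside $S$, step $j$ earns at least
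$$\sum_{(u,v)\in M^*}w(u,v)\,\frac{j-1}{n(n-1)}\;\mathbb E\big[p(u,S\setminus v)+p(v,S\setminus u)\mid u,v\in S\big].\tag{8}$$
The conditional mean of $p(u,S\setminus v)$ is $A_{j-1}+\rho_j(B_{j-1}-A_{j-1})$. Here $\rho_j$ is the conditional probability that $u$ is isolated in $S\setminus v$. It is non-increasing in $j$.

We have $B_j=b(j/n)+o(1)$. The recurrence for $A_j$ is an Euler scheme for the equation
$$t\,a'(t)=1-2a-\max\{a,b\},\qquad a(\tau)=1.$$
Its right side is Lipschitz on $[\tau,1]$, so $A_j=a(j/n)+o(1)$ uniformly. Let
$$t_*=\tfrac12+\sqrt{(1/4-\tau^2)/2}=0.73623\ldots,\qquad \eta=t_*^2(1-4t_*/3)>0.$$
The solution is
$$a(t)=\frac{\tau^2+((t-1/2)^+)^2}{t^2}\quad(t\le t_*),\qquad a(t)=\frac13+\frac{\eta}{t^3}\quad(t\ge t_*).$$
Indeed, the first formula gives $a\le b$ up to $t_*$, with equality at $t_*$. After $t_*$ we have $a<0.36$, so $t(a-b)'=1-3a+1/t>0$ and $a\ge b$.

Sum (8) over $j$. Up to $o(1)$, each endpoint of an edge of $M^*$ contributes $\int_\tau^1t\,[a+\rho\,(b-a)]\,dt$ per unit of weight, for some non-increasing function $\rho$ with values in $[0,1]$. Since $b-a$ changes sign from positive to negative at $t_*$, we have $\rho(t)(b-a)\ge\rho(t_*)(b-a)$ throughout. So the contribution is at least $\min\{\int_\tau^1 ta\,dt,\int_\tau^1 tb\,dt\}$. Finally,
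$$2\int_\tau^1tb\,dt=\frac12-\tau^2=0.361616,$$
$$2\int_\tau^1ta\,dt=2\tau^2\ln\frac{t_*}\tau+t_*^2-2t_*+\frac34+\frac{\ln(2t_*)}2+\frac{1-t_*^2}3+2\eta\Big(\frac1{t_*}-1\Big)=0.3617\ldots$$
Both values exceed $1/2.766$. ∎

### 4.3 A Hard Instance for Alg3

We first recall the algorithm of Ezra et al. (2020). It lets the first $k$ vertices wait. In each later step it computes an optimal matching of the vertices seen so far, leaving out a random earlier vertex in odd steps. It matches the arriving vertex to its partner if that partner is waiting.

Assume that these optimal matchings are unique and perfect. Lemma 3.2 of that paper states that, for $j\ge k$ and given the set of the first $j$ vertices, each of them is waiting after step $j$ with probability
$$\frac13+\frac23\cdot\frac{k(k-1)(k-2)}{j(j-1)(j-2)}.\tag{9}$$

Alg3 of Goyal (2022) takes $k=\lfloor6n/17\rfloor$ and makes one change. If the partner is unavailable in step $j$ and $n+1-j$ vertices are waiting, it matches the arrival to a random waiting vertex. This is called a forced match.

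**Theorem 6.** *The competitive ratio of Alg3 is at least $17/5$.*

*Proof.* Fix generic background weights in $(0,\delta/n)$. Choose a uniformly random edge and raise its weight to $1$. Until its second endpoint arrives, the run is the same as on the background weights, and that run is independent of the chosen edge.

Let $W_j$ be the number of waiting vertices after step $j$ of the background run. The heavy edge can be taken only if its second endpoint arrives after step $k$ while its first endpoint is waiting. This has probability $\binom n2^{-1}\sum_{j=k}^{n-1}\mathbb E[W_j]$.

Let $W'_j$ be the same count without forced matches, using the same coins. We always have $W_j\le n-j$. The two runs agree until the first forced match. From then on $W'_j\ge n-j$, because $W'_j$ drops by at most one per step. Thus $W_j\le\min\{n-j,W'_j\}$.

Put $\kappa=6/17$. Use (9) for $j\le2\kappa n$, and the bound $n-j$ afterwards. Up to $o(1)$, the heavy edge is taken with probability at most
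$$2\int_\kappa^{2\kappa}\Big(\frac t3+\frac{2\kappa^3}{3t^2}\Big)dt+2\int_{2\kappa}^1(1-t)\,dt=\frac53\kappa^2+(1-2\kappa)^2=\frac5{17}.$$
So for some choice of the heavy edge, $\mathbb E[w(M)]\le5/17+\delta+o(1)$, while $\mathrm{OPT}\ge1$. Let $\delta\to0$. ∎

The conflict with Theorem 3 of Goyal (2022) can be traced to Lemma 8 there, which multiplies two availability probabilities as if they were independent. For steps $v$ near $n$, the product is about $1.23\,(n-v+1)/(v-1)$. However, at most $n-v+1$ of the $v-1$ earlier vertices can be waiting.

## 5 Online Roommate Matching

**Theorem 7.** *Every algorithm for RoommateMatching has ratio greater than $2.732$.*

*Proof.* As observed by Goyal (2022), setting all room valuations to zero gives GeneralMatching. Entering an empty room corresponds to waiting, and joining an occupant corresponds to being matched. Apply Theorem 4. ∎

## 6 Conclusion

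The no-rejection condition strictly raises the optimal ratio of secretary matching, in both bipartite and general graphs. On sparse instances, our upper and lower bounds for these two problems differ by less than $1.3\%$. A substantially stronger lower bound would therefore need instances in which a constant fraction of the vertices have positive edges.

We have not determined the optimal ratios on unrestricted instances. Our algorithms rely on a large supply of vertices that have no positive edge, and it is open whether their guarantees can be reached without it. We also leave open lower bounds for offline vertices of capacity two, and whether room valuations make roommate matching harder than general matching.

## A Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* We apply (6) with $\nu=3$ and $\beta\le0.1$. Let $t_0=(1+\beta)/e-\beta$, so that $\ell(t_0)=1$ and $t_0>0.3$. Define $D=\mathbb E[(R_{t_0}+1)^{-2}]$.

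A Poisson variable $R$ of mean $\mu$ satisfies
$$\mathbb E[(R+1)^{-2}]\le\mathbb E\Big[\frac{2}{(R+1)(R+2)}\Big]\le\frac2{\mu^2}.$$
Since $\mathbb E[\Lambda^{-2}]=\beta^2/2$, we get $D\le\beta^2/t_0^2\le12\beta^2$.

By (7), $Y_t\ge1$ for $t\le t_0$. So (6) gives $\gamma(\alpha)\le I_1+I_2-I_3/\alpha$, where
$$I_1=\mathbb E\Big[\frac1K\Big]+\int_0^{t_0}\mathbb E[Y_t-1]\,dt,\quad I_2=\int_{t_0}^1\mathbb E[(Y_t-1)^+]\,dt,\quad I_3=\int_0^{t_0}\mathbb E\Big[\frac{t\,(Y_t-1)}{R_t+1}\Big]dt.$$

By (5), $I_1$ is the success probability of the $t_0$-rule when there is no deadline. Using (2) and $-t_0\ln t_0\le1/e$,
$$I_1\le\frac1e+\mathbb E[(1-t_0)^{K-1}]=\frac1e+\mathbb P(R_{t_0}=0)\le\frac1e+D.$$

For $t\ge t_0$, we have $\ell(t)\le1-(t-t_0)/2$. Then (7) gives
$$Y_t-1\le\frac2{R_{t_0}+1}-\frac{t-t_0}2 .$$
Integrating the positive part yields $I_2\le4D$.

For $t\in[0.1,0.2]$, we have $Y_t-1\ge\ln(11/3)-1>1/4$. By Jensen's inequality, $\mathbb E[t/(R_t+1)]\ge t/(1+3t/\beta)\ge\beta/4$ on this interval. So $I_3\ge\beta/160$.

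Altogether, $\gamma(\alpha)\le1/e+60\beta^2-\beta/(160\alpha)$. Taking $\beta=1/(19200\alpha)$ proves the lemma. ∎

*Proof of Lemma 7.* Let $\lambda=1+16/\alpha$, $\tau=e^{-\lambda}$ and $y=1-\tau$. Then $\tau\ge1/4$ and $y\ge1/2$.

Define the *distance* of a time $t$ to be $(\tau-t)/\tau$ if $t<\tau$, and $(t-\tau)/y$ otherwise. The distance of a uniform time is independent of the side of $\tau$ on which the time falls.

Our rule follows the $\tau$-rule with one exception. If the first candidate after $\tau$ has a smaller distance than all earlier candidates, the rule skips it with probability $1/8$.

We first ignore the deadline. The exception applies exactly when the candidate of smallest distance among all $K$ arrives after $\tau$. This event has probability $y$. Given the event, the number $r$ of candidates before $\tau$ is $\mathrm{Bin}(K-1,\tau)$. The derivative of $\mathbb E[H_r]$ with respect to $\tau$ is $(1-y^{K-1})/\tau$. Integrating from $\tau$ to $1$ gives
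$$\mathbb E[H_{K-1}-H_r]=\sum_{i=1}^{K-1}\frac{y^i}i=\lambda-T,\qquad\text{where }T=\sum_{i\ge K}\frac{y^i}i .$$
By (1) and (2), the rule selects the best candidate with probability
$$\tau\lambda+\Big(\frac{y^K}K-\tau T\Big)+\frac y{8K}(\lambda-1-T).$$
Since $T\le y^K/(\tau K)\le4y^K/K$, we have
$$\frac{y^K}K-\tau T=\sum_{i\ge K}\frac{y^{i+1}}{i(i+1)}\ \ge\ \frac{y^{K+1}}{2K^2}\ \ge\ \frac{yT}{8K}.$$
So the selection probability is at least $\tau\lambda+y(\lambda-1)/(8K)\ge\tau\lambda+1/(\alpha K)$.

The deadline costs at most $\mathbb P(\xi<t_1)=1/(\alpha(K+1))$. Hence, for every $K$,
$$P_K\ge\tau\lambda=\frac{(1+16/\alpha)\,e^{-16/\alpha}}{e}\ge\frac{1-256/\alpha^2}{e}.\qquad∎$$
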